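# The Covariance Mismatch that Survives Random Projection, to within a Bounded Number of Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection brings two class covariances closer together, which is known to help the compressive Fisher linear discriminant (FLD). We ask how much of the mismatch remains. For every pair of covariances we give a formula that is exact up to changing the projection dimension $k$ by an absolute constant. The expected mismatch lies between the values of the formula at $k-5$ and $k+8$, and deviations from a slightly wider window have exponential tails. Nothing is assumed about the spectra, their alignment, or the size of $k$. As a corollary we obtain the exponent of the Bayes error for compressed Gaussian classes that differ only in covariance. The main tool is a two-sided bound on the second derivative of the expected log-determinant of a compressive covariance.

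**Keywords:** random projection, covariance misspecification, effective dimension, Chernoff information, Bayes error

## 1. Introduction

Consider two Gaussian classes $\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, $i\in\{0,1\}$, with positive definite covariances. We observe them through a $k\times d$ matrix $R$ with i.i.d. standard Gaussian entries, $1\le k\le d$. Compressive FLD fits a single covariance to both projected classes. How far this model is from the truth is recorded by

$$M=(R\Sigma_0R^T)^{-1/2}\,R\Sigma_1R^T\,(R\Sigma_0R^T)^{-1/2}.$$

Kabán (2015) bounded the extreme eigenvalues of $M$ in terms of the effective rank $r(\Sigma)=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$, and concluded that compression reduces the cost of misspecification. Those bounds become void once $k$ reaches the effective rank. Moreover, the statistical size of the mismatch depends on all the eigenvalues $\lambda_1,\dots,\lambda_k$ of $M$. A natural measure of it is

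$$B_s=\frac12\sum_{j=1}^k\big[\log(1-s+s\lambda_j)-s\log\lambda_j\big],\qquad s\in[0,1].\tag{1}$$

If $s$ is the prior probability of class 1, then $B_s$ is the Kullback–Leibler divergence from the law of the compressed labelled data to the nearest FLD model. It also measures the class information that this model discards. Indeed, the projected class densities satisfy $\int f_0^sf_1^{1-s}\le e^{-B_s}$, with equality when $\mu_0=\mu_1$.

Our question is the following. *Can the surviving mismatch be computed from $\Sigma_0,\Sigma_1$ and $k$, with an error worth only a bounded number of rows of $R$, uniformly over all covariances?*

Several works study related quantities. Reboredo et al. (2014) analyse the Bhattacharyya bound for compressed Gaussian classes in a low-noise limit, where the ranks of the covariances determine the rate. Lartigue & Mukherjee (2022) ask whether projections retain covariance differences, and compare random projection with PCA numerically. Sao (2026) shows, in an isotropic model, that local information about covariance shape contracts at the rate $(k/d)^2$. We know of no earlier two-sided result for an arbitrary pair of covariances. Our answer is positive, and uses the following quantities.

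**Definition 1** *The effective dimension of $\Sigma$ at scale $t>0$ is $\mathrm{df}(t)=\mathrm{Tr}\,[t\Sigma(I+t\Sigma)^{-1}]$. For $0\le\nu\le d$, the $\nu$-dimensional log-determinant of $\Sigma$ is*

$$\Psi_\nu(\Sigma)=\inf_{t>0}\big\{\log\det(I+t\Sigma)-\nu\log t\big\}.\tag{2}$$

For $0<\nu<d$ the infimum is attained at the solution $t_\nu$ of $\mathrm{df}(t)=\nu$. At the endpoints, $\Psi_0=0$ and $\Psi_d=\log\det$. Throughout, a dimension index outside $[0,d]$ stands for the nearest endpoint.

Section 2 compares $\Psi_\nu$ with the log-determinant of $R\Sigma R^T$. Section 3 uses this comparison to determine the surviving mismatch and the Bayes error.

## 2. Dimension-free Bounds on the Curvature of the Compressive Log-determinant

### 2.1. Background

Fix $\Sigma\succ0$ and a symmetric matrix $H$, possibly indefinite, and put $K=\Sigma^{-1/2}H\Sigma^{-1/2}$. For a subspace $V$ spanned by the orthonormal rows of $U$, let $D_\Sigma(V)=\det(U\Sigma U^T)$, with $D_\Sigma(\{0\})=1$. Let $P$ be the orthogonal projector onto $\Sigma^{1/2}V$, and define

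$$F(V)=-\frac{\partial^2}{\partial x^2}\log D_{\Sigma+xH}(V)\Big|_{x=0}=\|PKP\|_F^2 .\tag{3}$$

Call a function of subspaces *increasing* if it does not decrease when the subspace is enlarged. Then $F$ is increasing, and so is $P$ in the semidefinite order.

We write $\mathrm E_k$ for expectation over a uniformly distributed $k$-dimensional subspace. The row space of $R$ is such a subspace, and on it $F=\mathrm{Tr}[((R\Sigma R^T)^{-1}RHR^T)^2]$.

For the deterministic counterpart, put $p=p(t)=t\Sigma(I+t\Sigma)^{-1}$, $q=I-p$, and

$$\mathcal F(t)=\mathrm{Tr}(pKpK)+\frac{(\mathrm{Tr}\,pqK)^2}{\mathrm{Tr}\,pq}.\tag{4}$$

Let $\varphi(x,u)=\log\det(I+e^u(\Sigma+xH))-\nu u$. At $x=0$ and $e^u=t$ we have $\varphi_{xx}=-\mathrm{Tr}(pKpK)$, $\varphi_{xu}=\mathrm{Tr}(pqK)$ and $\varphi_{uu}=\mathrm{Tr}(pq)$. The second derivative of $\min_u\varphi$ is $\varphi_{xx}-\varphi_{xu}^2/\varphi_{uu}$, so

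$$\mathcal F_\nu:=-\frac{\partial^2}{\partial x^2}\Psi_\nu(\Sigma+xH)\Big|_{x=0}=\mathcal F(t_\nu)\qquad(0<\nu<d).$$

At the endpoints, $\mathcal F_0=0$ and $\mathcal F_d=\|K\|_F^2$.

These expressions are familiar as approximations. Formulas of the type (2) arise as deterministic equivalents of log-determinants (Hachem et al., 2007). Dereziński et al. (2020) approximate $\mathrm E_k(I-P)$ by $q(t_k)$, with relative error $O(r(\Sigma)^{-1/2})$, when $k$ is a fixed fraction of $r(\Sigma)$. Expression (4) corresponds to the second-order equivalence of LeJeune et al. (2024), which holds as $k,d\to\infty$ proportionally, with the nonzero spectrum bounded away from $0$ and $\infty$. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) give non-asymptotic equivalents for ridge regression, with errors that depend on the spectrum.

Our question needs inequalities that hold for every spectrum and every indefinite $H$, with no remainder. We will use the following classical result.

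**Lemma 2** *(Brascamp & Lieb, 1976) Let $u\in\mathbb R$ have density proportional to $e^{-W(u)}$, with $W\in C^2$ and $W''>0$. For bounded $g\in C^1$, $\mathrm{Var}\,g(u)\le\mathrm E[g'(u)^2/W''(u)]$.*

### 2.2. New bounds

**Lemma 3 (Two-sided curvature bound)** *For every $\Sigma\succ0$, every symmetric $H$ and every $1\le k\le d$,*

$$\mathcal F_{k-5}\ \le\ \mathrm E\,\mathrm{Tr}\Big[\big((R\Sigma R^T)^{-1}RHR^T\big)^2\Big]\ \le\ \mathcal F_{k+8}.\tag{5}$$

**Remark 4** A shift is necessary on each side. Take $\Sigma=\mathrm{diag}(1,\dots,1,\epsilon)$ and $K=e_de_d^T$. Then $F=(\epsilon\xi/(1+\epsilon\xi))^2$, where $\xi$ is a ratio of independent $\chi^2_k$ and $\chi^2_{d-k}$ variables.

If $d=k+4$ then $\mathrm E\xi^2=\infty$, so $\mathrm EF/\epsilon^2\to\infty$ as $\epsilon\to0$. However, $\mathcal F_\nu=O(\epsilon^2)$ for $\nu<k+3$. Hence 8 cannot be replaced by a number below 3.

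If $k=2<d$ then $\mathrm E\xi^{-1}=\infty$, so $\epsilon(1-\mathrm EF)\to\infty$ as $\epsilon\to\infty$. However, $1-\mathcal F_\nu=O(1/\epsilon)$ for $\nu>1$. Hence 5 cannot be replaced by a number below 1.

The idea of the proof is to reweight the uniform law so that the required moments become one-dimensional integrals. Reweighting by a positive power of a determinant is used in volume sampling, where it is known to amount to two additional Gaussian observations (Dereziński et al., 2022). We use negative powers, and show that each factor moves the subspace by at most one dimension.

**Lemma 5 (Comparison of random subspaces)** *Let $1\le m<d$ and $\Gamma_1,\dots,\Gamma_a\succ0$. Let $\mathcal T=\mathcal T_m(\Gamma_1,\dots,\Gamma_a)$ be the law on $m$-dimensional subspaces whose density, relative to the uniform law, is proportional to $\prod_jD_{\Gamma_j}(V)^{-1/2}$. For every bounded measurable increasing $g$,*

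$$\mathrm E_{m-a}\,g\le\mathrm E_{\mathcal T}\,g\le\mathrm E_{m+a}\,g .$$

**Proof.** The first inequality is trivial if $a\ge m$, so let $a<m$. Evaluating $\int_Ve^{-z^T\Gamma z/2}dz$ in polar coordinates shows that $D_\Gamma(V)^{-1/2}$ is the average of $(x^T\Gamma x)^{-m/2}$ over the unit sphere of $V$.

Draw $V$ uniformly, and then draw $x_1,\dots,x_a$ independently and uniformly from its unit sphere. By rotation invariance, given the $x_j$, the subspace $V$ is uniform among those that contain them. It can therefore be realised as $\mathrm{span}(x_1,\dots,x_a)+V'$, where $V'$ is an independent uniform subspace of dimension $m-a$.

Now reweight the joint law by $\prod_j(x_j^T\Gamma_jx_j)^{-m/2}$. The marginal law of $V$ becomes $\mathcal T$. The weight depends only on the $x_j$, so the conditional law of $V$ given them is unchanged. Thus $V$ still contains a uniform $V'$, which proves the first inequality.

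For the second, Jacobi's identity $D_\Gamma(V)=\det(\Gamma)D_{\Gamma^{-1}}(V^\perp)$ shows that $V^\perp\sim\mathcal T_{d-m}(\Gamma_1^{-1},\dots,\Gamma_a^{-1})$. Apply the first inequality to $V^\perp$ and the increasing function $V^\perp\mapsto-g(V)$. □

For $0<m<d$, let $\rho_m$ be the probability law on $t>0$ with density proportional to $t^{m/2-1}\det(I+t\Sigma)^{-1/2}$. We write $\langle\cdot\rangle_m$ for its expectation.

**Lemma 6 (Gaussian mixture representation)** *Let $1\le m<d$ be an integer. Draw $t\sim\rho_m$ and then $y\sim\mathcal N(0,p(t))$. Independently draw a uniform subspace $V'$ of dimension $m-1$, and set $V=\mathrm{span}(\Sigma^{-1/2}y)+V'$. Then $V\sim\mathcal T_m(\Sigma)$, and the law of $y$ given $V$ is $\mathcal N(0,P)$.*

**Proof.** Write $y=\sqrt t\,\Sigma^{1/2}z$. The pair $(t,z)$ has density proportional to $t^{m/2-1}e^{-z^T(I+t\Sigma)z/2}$. Given $z$, we have $\|y\|^2=t\,z^T\Sigma z\sim\chi^2_m$. Integrating out $t$ shows that $x=z/\|z\|$ has density proportional to $(x^T\Sigma x)^{-m/2}$ on the unit sphere.

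Hence $(V,x)$ is the reweighted pair from the previous proof, and $\|y\|^2\sim\chi^2_m$ is independent of it. Given $V$, the direction $x$ has density proportional to $(x^T\Sigma x)^{-m/2}$ on the unit sphere of $V$. This is the polar decomposition of the Gaussian law on $V$ with density proportional to $e^{-w^T\Sigma w/2}$. So $\Sigma^{-1/2}y$ has that law, and $y\sim\mathcal N(0,P)$. □

We next record some consequences. Integration by parts in $\log t$, and the definition of $\rho_m$, give

$$\langle\mathrm{df}\rangle_m=m,\qquad\langle t^ag\rangle_m=\langle t^a\rangle_m\langle g\rangle_{m+2a}\quad(0<m+2a<d).\tag{6}$$

Each eigenvalue of $p(t)$ is concave and increasing in $t$, and convex and decreasing in $1/t$. By Jensen's inequality, the first identity therefore implies $\langle t\rangle_m\ge t_m$ and $\langle1/t\rangle_m\ge1/t_m$. The second identity with $g=t^{-a}$, together with Jensen's inequality, then gives

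$$\langle1/t\rangle_m=\frac1{\langle t\rangle_{m-2}}\le\frac1{t_{m-2}},\qquad\langle t^a\rangle_m=\frac1{\langle t^{-a}\rangle_{m+2a}}\le t_{m+2a}^{\,a}.\tag{7}$$

The first bound requires $m>2$, and the second requires $a\ge1$ and $m+2a<d$.

By the first bound and convexity in $1/t$, we have $\langle p\rangle_m\succeq p(t_{m-2})$. Lemma 6 gives $\mathrm E_{\mathcal T_m(\Sigma)}P=\mathrm E\,yy^T=\langle p\rangle_m$. Lemma 5 with $m=j-1$ now yields

$$\mathrm E_jP\succeq p(t_{j-3})\qquad(4\le j\le d).\tag{8}$$

**Proof of Lemma 3, lower bound.** We may assume $k\ge6$. Take $m=k-1$ and use the variables of Lemma 6. By Lemmas 5 and 6,

$$\mathrm E_kF\ge\mathrm E\,\mathrm{Tr}(PKPK)=\mathrm E\|PKy\|^2 .$$

Let $P'$ be the projector onto $\Sigma^{1/2}V'$. Since $Py=y$ and $P'\preceq P$, for any scalar $b=b(t)$ we have

$$\|PKy\|^2\ge\|Ky\|^2-\|(I-P')(K-bI)y\|^2 .$$

Put $t_*=t_{m-4}$, $p_*=p(t_*)$ and $q_*=I-p_*$. The projector $P'$ is independent of $(t,y)$, and $\mathrm E(I-P')\preceq q_*$ by (8). Averaging over $V'$, and then over $y$ given $t$, we obtain

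$$\mathrm E_kF\ge\big\langle\mathrm{Tr}(pKp_*K)+2b\,\mathrm{Tr}(pq_*K)-b^2\,\mathrm{Tr}(pq_*)\big\rangle_m .\tag{9}$$

Let $\theta=t/t_*$ and $\beta_*=\mathrm{Tr}(p_*q_*K)/\mathrm{Tr}(p_*q_*)$, and choose $b=\beta_*/\theta$. The matrices $p,q,p_*,q_*$ commute, and

$$pq_*=\theta p_*q,\qquad p-p_*=q_*-q=(\theta-1)p_*q .$$

Also, $\mathcal F(t_*)=\mathrm{Tr}(p_*Kp_*K)+2\beta_*\mathrm{Tr}(p_*q_*K)-\beta_*^2\mathrm{Tr}(p_*q_*)$. With these identities, the integrand of (9) equals

$$\mathcal F(t_*)+\mathrm{Tr}\big[(p-p_*)(K-\beta_*I)p_*(K-\beta_*I)\big]+\frac{\beta_*^2}{\theta}\big(\mathrm{df}(t)-(m-4)\big).$$

The second term has nonnegative mean, because $\langle p\rangle_m\succeq p(t_{m-2})\succeq p_*$. By (6) with $a=-1$, the third has mean $2\beta_*^2\langle1/\theta\rangle_m\ge0$. Hence $\mathrm E_kF\ge\mathcal F(t_*)=\mathcal F_{k-5}$. □

**Proof of Lemma 3, upper bound.** We may assume $k+8<d$. Take $m=k+1$ and $\mathcal T=\mathcal T_m(\Sigma)$. In Lemma 6, compute the variance of $y^TKy$ by conditioning first on $V$, and then instead on $t$:

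$$2\,\mathrm E_{\mathcal T}F+\mathrm{Var}_{\mathcal T}(\mathrm{Tr}\,PK)=2\langle\mathrm{Tr}(pKpK)\rangle_m+\mathrm{Var}_{\rho_m}(\mathrm{Tr}\,pK).$$

From now on primes denote derivatives in $u=\log t$, so $p'=pq$. The density of $u$ is proportional to $e^{-W}$ with $W''=\frac12\mathrm{Tr}(pq)$. We drop the variance on the left and apply Lemma 2 to the one on the right. Together with Lemma 5, this gives

$$\mathrm E_kF\le\mathrm E_{\mathcal T}F\le\langle\mathcal F\rangle_m.\tag{10}$$

We claim that

$$\mathcal F'\ge0,\qquad\mathcal F''\le\tfrac72\mathcal F'.\tag{11}$$

Work in an eigenbasis of $\Sigma$. Put $h_i=K_{ii}$, $v_i=p_iq_i$ and $v=\sum_iv_i$. Let a bar denote an average over $i$ with weights $v_i/v$, and set $\beta=\bar h$, $e_i=h_i-\beta$ and $c=\overline{pe}$. Then

$$\mathcal F=\sum_{i\ne j}p_ip_jK_{ij}^2+S,\qquad S=\sum_ip_ih_i^2-\sum_iv_ie_i^2 .$$

The first sum satisfies (11), because $(p_ip_j)'=p_ip_j(q_i+q_j)\ge0$ and $(p_ip_j)''\le2(p_ip_j)'$.

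For $S$, note that $v_i'=v_i(1-2p_i)$ and $(v_ip_i)'=v_ip_i(2-3p_i)$. Differentiating $\sum_iv_ie_i=0$ gives $\beta'=-2c$. Consequently

$$S'/v=\beta^2+2\,\overline{pe^2}\ \ge0,$$

$$S''/v=(1-2\bar p)\beta^2-4\beta c+8c^2+4\,\overline{pe^2}-6\,\overline{p^2e^2}.$$

By Cauchy–Schwarz, $\overline{p^2e^2}\ge c^2$ and $\overline{pe^2}\ge c^2/\bar p$. Therefore

$$\frac{\frac72S'-S''}{v}\ge\Big(\frac52+2\bar p\Big)\beta^2+4\beta c+\Big(\frac3{\bar p}-2\Big)c^2 .$$

The coefficients of $\beta^2$ and $c^2$ are positive, and their product is $\frac{15}{2\bar p}+1-4\bar p\ge\frac92>4$. The quadratic form is thus nonnegative, which proves (11).

By (11), $\mathcal F$ is a nondecreasing concave function of $t^{7/2}$. Jensen's inequality and (7) with $a=7/2$ give $\langle\mathcal F\rangle_m\le\mathcal F(t_{m+7})=\mathcal F_{k+8}$. Combining this with (10) finishes the proof. □

## 3. Application to misspecification and the Bayes error in the compressive space

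Let $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. Our formula for the surviving mismatch is

$$\mathcal B_s(\nu)=\tfrac12\big[\Psi_\nu(\Sigma_s)-(1-s)\Psi_\nu(\Sigma_0)-s\Psi_\nu(\Sigma_1)\big].$$

Evaluating it takes three scalar convex minimisations. Other measures of mismatch can be treated at the same time. For a finite positive measure $w$ on $[0,1]$, put

$$\phi_w(\lambda)=\int\Big(\frac{\lambda-1}{1-x+x\lambda}\Big)^2dw(x),\qquad\mathcal D_w(\nu)=-\int\frac{\partial^2}{\partial x^2}\Psi_\nu(\Sigma_x)\,dw(x).$$

A unit mass at $0$ gives $\mathrm{Tr}\,\phi_w(M)=\|M-I\|_F^2$. The densities $(1-x)/2$ and $x/2$ give the two Kullback–Leibler divergences between the centred projected classes.

**Theorem 7 (The surviving covariance mismatch)** *Let $\Sigma_0,\Sigma_1\succ0$ and $1\le k\le d$.*

*(a) For every $w$, we have $\mathcal D_w(k-5)\le\mathrm E\,\mathrm{Tr}\,\phi_w(M)\le\mathcal D_w(k+8)$. In particular, for every $s\in[0,1]$,*

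$$\mathcal B_s(k-5)\le\mathrm EB_s\le\mathcal B_s(k+8).\tag{12}$$

*(b) For every $s\in[0,1]$ and every integer $n\ge1$,*

$$\mathrm Ee^{-nB_s}\le e^{-n\mathcal B_s(k-4n-5)},\qquad\mathrm Ee^{nB_s}\le e^{n\mathcal B_s(k+4n+8)}.\tag{13}$$

*In particular, for $\epsilon>0$, with probability at least $1-2e^{-\epsilon}$,*

$$\mathcal B_s(k-9)-\epsilon\le B_s\le\mathcal B_s(k+12)+\epsilon .$$

*Part (b) also holds for trace class covariances of infinite rank on $\ell_2$, which need not be injective.*

Now take equal priors, and let $\mathcal E=\frac12\int\min(f_0,f_1)$ be the Bayes error after projection. Put $\mathcal C(\nu)=\max_s\mathcal B_s(\nu)$.

**Corollary 8 (Exponent of the compressive Bayes error)** *In either setting of Theorem 7, if $\mu_0=\mu_1$ then*

$$\mathcal C(k-9)\le-\log\mathrm E\,\mathcal E\le\mathrm E[-\log\mathcal E]\le\mathcal C(k+12)+24\sqrt{\mathcal C(k+12)}+21.\tag{14}$$

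*The first inequality holds for arbitrary means.*

The constants are the same for all covariances. So (12) determines, up to an additive constant, the dimension at which the expected misspecification of compressive FLD reaches any given level. Corollary 8 gives the accuracy that the discarded information would support. We illustrate this on both sides of the effective rank.

**Example 1 (Below the effective rank).** Suppose $\mu_0=\mu_1$ and both covariances have trace $T$, as when one is a rotation of the other. Put $r=\min_ir(\Sigma_i)$, $H=\Sigma_1-\Sigma_0\neq0$ and $k_*=T/\|H\|_F$. For $0<\nu\le r/2$,

$$\mathcal B_s(\nu)=\frac{s(1-s)}4\,\frac{\nu^2}{k_*^2}\,\big(1+O(\nu/r)\big).\tag{15}$$

To see this, note that $\lambda_{\max}(\Sigma_x)\le T/r$. At $\Sigma_x$ we therefore have $\nu\le t_\nu T\le\nu/(1-\nu/r)$ and $\|q-I\|\le2\nu/r$. Equation (4) reads

$$\mathcal F_\nu=t_\nu^2\Big[\mathrm{Tr}(qHqH)+\frac{(\mathrm{Tr}\,q^2H)^2}{\mathrm{Tr}\,pq}\Big].$$

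Since $\mathrm{Tr}H=0$, we have $|\mathrm{Tr}\,q^2H|\le2\|p\|_F\|H\|_F$, and also $\|p\|_F^2\le(2\nu/r)\mathrm{Tr}(pq)$. Thus $\mathcal F_\nu=(\nu/k_*)^2(1+O(\nu/r))$ uniformly in $x$, and integrating twice gives (15).

Let $r\to\infty$ with $k=o(r)$. Note that $k_*\ge\sqrt{r/2}$, because $\|H\|_F^2\le2T^2/r$. There are two regimes:

- If $k/k_*\to0$, then $\mathrm E\,\mathcal E\to1/2$. This follows from (12) and the standard bound $1-2\mathcal E\le\sqrt{2B_{1/2}}$.
- If $k/k_*\to\infty$, then (14) gives $\mathrm E\,\mathcal E=\exp\{-(1+o(1))k^2/(16k_*^2)\}$.

The value $k_*=\sqrt{r/2}$ is approached by covariances close to projectors onto orthogonal $r$-dimensional subspaces. For these, when $\sqrt r\ll k\ll r$, the bounds of Kabán (2015) show that all eigenvalues of $M$ tend to 1. Nevertheless, the covariance difference alone separates the classes almost perfectly.

**Example 2 (Above the effective rank).** Let two centred classes in $\ell_2$ have orthogonal supports, each with covariance eigenvalues $j^{-\alpha}$, $j\ge1$, where $\alpha>1$. Their effective rank is a constant.

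As $t\to\infty$, $\log\det(I+t\Sigma_i)\sim At^{1/\alpha}$ with $A=\int_0^\infty\log(1+x^{-\alpha})dx$. Hence

$$\Psi_\nu(\Sigma_i)=\alpha\nu\big(1-\log(\alpha\nu/A)\big)+o(\nu).$$

For $\Sigma_{1/2}$, the constant $A$ is replaced by $2^{1-1/\alpha}A$. By symmetry and concavity, $\mathcal C=\mathcal B_{1/2}$. So (14) gives

$$\mathrm E\,\mathcal E=2^{-(\alpha-1)k/2+o(k)}.$$

### 3.1. Proof of Theorem 7(a)

Apply (3) with $\Sigma=\Sigma_x$ and $H=\Sigma_1-\Sigma_0$, and call the result $F_x$. Diagonalising the two projected covariances simultaneously gives

$$F_x=\sum_j\Big(\frac{\lambda_j-1}{1-x+x\lambda_j}\Big)^2 .$$

Integrating Lemma 3 against $w$ proves the first claim. For any $g\in C^2[0,1]$,

$$g(s)-(1-s)g(0)-sg(1)=-\int_0^1(\min(s,x)-sx)\,g''(x)\,dx.\tag{16}$$

So the density $\frac12(\min(s,x)-sx)$ gives $\mathrm{Tr}\,\phi_w(M)=B_s$ and $\mathcal D_w=\mathcal B_s$. This proves (12). □

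### 3.2. Bounding the exponential moments

We regard $B_s$ as a function of the row space $V$. The next inequality resembles property $(\tau)$ of Maurey (1991), with an increase of dimension in place of infimal convolution.

**Lemma 9** *For all integers $j$ and $n\ge1$, and all $s\in[0,1]$,*

$$\mathrm E_j\big[e^{nB_s}\big]\cdot\mathrm E_{j+4n}\big[e^{-nB_s}\big]\le1.\tag{17}$$

**Proof.** Take $\Gamma_0,\Gamma_1\succ0$ with midpoint $\Gamma$. We first prove (17) with $B_s$ replaced by

$$J=\log D_\Gamma-\tfrac12\log D_{\Gamma_0}-\tfrac12\log D_{\Gamma_1}.$$

By (3) and (16), $J$ is increasing. The claim is therefore immediate if $j\le0$ or $j+4n\ge d$.

Otherwise put $m=j+2n$. Let $\mathcal P$ and $\mathcal Q$ be the laws on $m$-dimensional subspaces with densities proportional to $(D_{\Gamma_0}D_{\Gamma_1})^{-n/2}$ and $D_\Gamma^{-n}$ respectively. Lemma 5 applies to both with $a=2n$, and gives

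$$\mathrm E_je^{nJ}\le\mathrm E_{\mathcal Q}e^{nJ}=\frac{\mathrm E_m(D_{\Gamma_0}D_{\Gamma_1})^{-n/2}}{\mathrm E_mD_\Gamma^{-n}},$$

$$\mathrm E_{j+4n}e^{-nJ}\le\mathrm E_{\mathcal P}e^{-nJ}=\frac{\mathrm E_mD_\Gamma^{-n}}{\mathrm E_m(D_{\Gamma_0}D_{\Gamma_1})^{-n/2}}.$$

The two right-hand sides are reciprocals, which proves the claim for $J$.

To reach general $s$ we use the dyadic recursion of bold play (Dubins & Savage, 1965). Set $s_0=s$. If $s_l\le1/2$, put $s_{l+1}=2s_l$ and $z_l=0$. Otherwise put $s_{l+1}=2s_l-1$ and $z_l=1$. In both cases $s_l$ is the midpoint of $z_l$ and $s_{l+1}$.

Let $J_l$ be the function $J$ for the pair $\Sigma_{z_l},\Sigma_{s_{l+1}}$. The function $x\mapsto2B_x$ differs from $\log D_{\Sigma_x}$ by an affine function of $x$, and $B_{z_l}=0$. Hence $J_l=2B_{s_l}-B_{s_{l+1}}$. As $B_x(V)$ is bounded in $x$ and $V$, it follows that

$$B_s=\sum_{l\ge0}2^{-l-1}J_l .$$

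The weights sum to one. Hölder's inequality, applied to both factors of (17), completes the proof. □

### 3.3. Lower bound on the Bayes error for a fixed projection

We use a change of measure in the manner of Shannon et al. (1967).

**Lemma 10** *Let $\mu_0=\mu_1$ and $B_*=\max_sB_s$. Then $\mathcal E\ge\frac1{120}\exp(-B_*-22\sqrt{B_*})$.*

**Proof.** We may assume $M\ne I$, so that the maximiser $s$ lies in $(0,1)$. Exchanging the classes if necessary, let $s\le1/2$. Put $L=\log(f_0/f_1)$, and let $\tilde{\mathrm E}$ denote expectation under the density $e^{B_*}f_0^sf_1^{1-s}$. Then

$$2\mathcal E\ge\int_{L>0}f_1=e^{-B_*}\,\tilde{\mathrm E}\big[e^{-sL}\mathbf 1_{L>0}\big].$$

Stationarity at $s$ gives $\tilde{\mathrm E}L=0$. After simultaneous diagonalisation, under the new density,

$$L=-\tfrac12\sum_j\eta_j(Z_j^2-1),\qquad\eta_j=\frac{\lambda_j-1}{1-s+s\lambda_j},$$

with independent standard Gaussians $Z_j$. The variance of $L$ is $\sigma^2=\frac12\sum_j\eta_j^2$, and $\tilde{\mathrm E}L^4=3\sigma^4+3\sum_j\eta_j^4\le15\sigma^4$.

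Let $\omega$ be the probability of $L>0$ under this density. Hölder's inequality and Cauchy–Schwarz give

$$\frac{\sigma}{2\sqrt{15}}\le\tfrac12\tilde{\mathrm E}|L|=\tilde{\mathrm E}L_+\le\sigma\sqrt\omega ,$$

so $\omega\ge1/60$. By Jensen's inequality conditional on $L>0$,

$$\tilde{\mathrm E}\big[e^{-sL}\mathbf 1_{L>0}\big]\ge\omega e^{-s\sigma/\sqrt\omega}\ge\tfrac1{60}e^{-\sqrt{60}\,s\sigma}.$$

It remains to bound $s\sigma$. With $\psi(x)=x-\log(1+x)\ge0$, equation (1) can be written as

$$2B_*=\sum_j\big[(1-s)\psi(-s\eta_j)+s\psi((1-s)\eta_j)\big].$$

Since $s\le1/2$, each $-s\eta_j$ lies in $(-1,1]$, where $\psi(x)\ge x^2/4$. Hence $s^2\sigma^2\le8B_*$. The lemma follows because $\sqrt{480}<22$. □

### 3.4. Completing the proofs

**Proof of Theorem 7(b).** Lemma 9 with $j=k-4n$, followed by Jensen's inequality and (12), gives

$$\mathrm E_ke^{-nB_s}\le e^{-n\mathrm E_{k-4n}B_s}\le e^{-n\mathcal B_s(k-4n-5)}.$$

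The choice $j=k$ gives the other half of (13) in the same way. The probability bound is Markov's inequality with $n=1$.

For trace class covariances, let $\Sigma_i^{(d)}$ be the leading $d\times d$ block of $\Sigma_i$ plus $d^{-2}I_d$. These converge to $\Sigma_i$ in trace norm. Hence $R\Sigma_i^{(d)}R^T$ converges in $L^1$ to $R\Sigma_iR^T$, which is almost surely positive definite because the rank is infinite. So $B_s$ converges in probability.

For $\nu>0$, the functions minimised in (2) are convex in $\log t$ and converge pointwise. Their limit tends to $+\infty$ at both ends, so the minima $\Psi_\nu$ converge too. Fatou's lemma now gives (13) in the limit. ■

**Proof of Corollary 8.** For any means and any $s$, we have $\mathcal E\le\frac12\int f_0^sf_1^{1-s}\le\frac12e^{-B_s}$. The first inequality in (14) thus follows from (13), and the second is Jensen's inequality.

For the third, put $b=\mathrm EB_*$ and $\mathcal C=\mathcal C(k+12)$. The function $s\mapsto B_s$ is concave and vanishes at $0$ and $1$. It therefore lies above the tent function with the same peak, and $\int_0^1e^{B_s}ds\ge\int_0^1e^{xB_*}dx$. Taking expectations, and using (13) and Jensen's inequality,

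$$e^{\mathcal C}\ge\int_0^1e^{xb}dx\ge\frac{e^b}{1+b}.$$

Thus $\psi(b)\le\mathcal C$. On the other hand $\psi(\mathcal C+\sqrt{2\mathcal C})\ge\mathcal C$, because $e^x\ge1+x+x^2/2$ for $x\ge0$. Hence $b\le\mathcal C+\sqrt{2\mathcal C}$ and $\sqrt b\le\sqrt{\mathcal C}+1/\sqrt2$. Lemma 10 now gives

$$\mathrm E[-\log\mathcal E]\le\log120+b+22\sqrt b\le\mathcal C+24\sqrt{\mathcal C}+21.\qquad■$$

## 4. Conclusions

For arbitrary class covariances, the mismatch that survives a Gaussian random projection is given by an explicit formula, up to a bounded change in the projection dimension. The same formula measures the misspecification of compressive FLD and gives the exponent of the Bayes error for classes with a common mean. It shows that the covariances can look alike in every projected direction while their difference still separates the classes.

The shifts 5 and 8 in Lemma 3 are probably not optimal, and Remark 4 leaves room to reduce them as far as 1 and 3. Our proofs use the rotation invariance of the row space, so they also cover uniformly random orthogonal projections. Whether a bounded shift suffices for any projection without this invariance remains open.
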